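\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mB}[1]{{\mathbb{#1}}}
\newcommand{\bDel}{{\bar\Delta}}
\newcommand{\hx}{{\hat x}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algor}[lemma]{Algorithm}

\title{\LARGE \bf Globally Optimal Smoothing with State-Dependent Covariance Matrices in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the covariance matrices of a dynamic system depend on its state, the smoothing objective is in general nonconvex. Aravkin and Burke proposed a generalized Gauss-Newton (GGN) method for this objective and proved that its cluster points are stationary. We add a pruned grid search to each GGN iteration and obtain a global result. Under the original assumptions, every cluster point is stationary and is at least as good as every trajectory in a prescribed box. If the measurements are noisy and satisfy an observability condition, then with high probability this value is reached to accuracy $\varepsilon$ in $O(\log(N/\varepsilon))$ iterations, where $N$ is the number of time points. For a fixed state dimension, the total cost of the search is $N\log^{O(1)}(N/\varepsilon)$. We assume no convexity, no growth condition and no good initial estimate. The proof obtains the required nondegeneracy from the measurement noise.
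\end{abstract}

\section{Introduction}

For a linear Gaussian model, the Kalman filter and smoother~\cite{kalman,RTS} return the maximum a posteriori (MAP) trajectory with work proportional to the number $N$ of time points. Nonlinear models are usually treated by Gauss-Newton iterations~\cite{Bell}. These keep the cost of a step linear in $N$, but they need not find the MAP trajectory.

Aravkin and Burke~\cite{AB} extended this approach to covariance matrices that depend on the state. Their GGN method rests on the convex composite framework of~\cite{Burke}. Their main theorem says that the method either stops at a stationary point or produces a sequence whose cluster points are all stationary. Later work on related methods gives further globalization strategies~\cite{BE}, rates of convergence to stationarity~\cite{DP}, and avoidance of strict saddle points~\cite{DD,MB}. These results do not distinguish among local minimizers. In the smoothing problem there can be $2^N$ local minimizers, with values spread over a range of order $N$.

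Global guarantees are available in special cases. Strongly log-concave models are studied in~\cite{CR,WJD}, and box-constrained quadratic programs on forests can be solved in strongly polynomial time~\cite{DK}. For general models one applies dynamic programming to a grid or to a set of particles~\cite{LP,Viterbi,GDW}. A uniform grid of mesh $\sqrt{\varepsilon/N}$ gives accuracy of order $\varepsilon$ at a cost of order $N(N/\varepsilon)^n$, where $n$ is the state dimension. The linear programs of~\cite{BM} for polynomial problems of bounded treewidth also have size polynomial in $1/\varepsilon$. The closest algorithms to ours are coarse-to-fine dynamic programming~\cite{Raphael}, for which convergence is known on continuous state spaces, and pruning by max-marginals~\cite{WT}.

In this paper, we strengthen the conclusion of~\cite{AB} from stationarity to global optimality over a box, with a linear rate and a cost that is nearly linear in $N$. To do so we add one step to the method. The rate is proved for random measurements, such as those generated by the model itself. To our knowledge, no bound of the form $N\log^{O(1)}(N/\varepsilon)$ has been obtained for nonconvex smoothing from assumptions on the noise and the sensors alone.

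The analysis borrows several ideas. That random data separate the best solution from its rivals is a theme of smoothed analysis~\cite{ST,BV}. That only the grid error at the minimizer matters is the basis of quasi branch and bound~\cite{Dym}. Blocks of data that force optimal paths together are used in the theory of Viterbi processes~\cite{LK}. The passage from a nondegenerate minimum to exponential attraction appears in work on randomly forced Hamilton-Jacobi equations~\cite{KZ,IKZ}. We need a version with exponential tail bounds that applies to approximately optimal paths, and we prove it directly.

The paper is organized as follows. Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:alg} presents the algorithm and the main theorem, and Section~\ref{sec:dp} shows how the search is carried out. Section~\ref{sec:structure} states the properties of the objective that make pruning safe and effective. Section~\ref{sec:example} contains an example, and conclusions follow. The proofs are in the appendix.

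\section{Kalman Smoothing with Random Measurements}
\label{sec:model}

As in~\cite{AB}, the states $x_k\in\mB{R}^n$ and the measurements $z_k$ are modeled by
\[
x_k=g_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k,\qquad k=1,\dots,N,
\]
where $x_0$ is known and the errors have covariances $Q_k(x_k)$ and $R_k(x_k)$. The functions $g_k,h_k$ and the lower triangular inverse Cholesky factors $Q_k^{-1/2},R_k^{-1/2}$ are $\mathcal{C}^2$. Writing $|\cdot|$ for the Euclidean norm, the MAP objective of~\cite{AB} is
\begin{equation}\label{K}
K(x)=\sum_{k=1}^N\big[f_k(x_{k-1},x_k)+\ell_k(x_k)\big],
\end{equation}
where
\[
\begin{aligned}
f_k(u',u)&=\tfrac12\big|Q_k^{-1/2}(u)(u-g_k(u'))\big|^2,\\
\ell_k(u)&=\tfrac12\big|R_k^{-1/2}(u)(h_k(u)-z_k)\big|^2-\log\det Q_k^{-1/2}(u)-\log\det R_k^{-1/2}(u).
\end{aligned}
\]
We set $K=+\infty$ unless all diagonal entries of the factors are positive, and we assume $\mathrm{dom}(K)\neq\emptyset$. Then $K$ is lower semicontinuous, and it is $\mathcal C^2$ on its open domain.

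The user supplies a box $X$ of trajectories to be searched. Shifting and scaling the coordinates preserves the form~\eqref{K}, so we take
\[
X=[-\tfrac12,\tfrac12]^{nN},\qquad U=(-1,1)^n,\qquad K_X=\inf_{x\in X}K(x).
\]
If $X$ contains a MAP trajectory, then $K_X=\min K$.

To obtain a rate we regard the data as random. Let $\zeta_k\in\mB{R}^m$ be the vector $z_k$, or a subvector of it, minus a fixed nominal value. Any other components of $z_k$ are held fixed. Then $\ell_k=\ell_k(u,\zeta_k)$ is a quadratic polynomial in $\zeta_k$. Define the {\it score}
\[
s_k(u,\zeta)=\nabla_\zeta\ell_k(u,\zeta).
\]
The following conditions involve a constant $L\ge1$ and a modulus of continuity $\varpi$, both independent of $k$.
\begin{enumerate}
\item[(A1)] The closure of $U^N$ lies in $\mathrm{dom}(K)$. On this closure, the $f_k$ and the coefficients of the polynomials $\ell_k(u,\cdot)$ are bounded by $L$, together with their gradients and Hessians. The Hessians have modulus of continuity $\varpi$.
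\item[(A2)] The $\zeta_k$ are independent. Their densities satisfy $p_k(\zeta)\le Le^{-|\zeta|^2/L}$ everywhere, and $p_k\ge1/L$ on a closed ball of radius $1/L$ with some center $\hat\zeta_k$.
\item[(A3)] For all $u,u'\in U$ and all $\zeta$ in the support of $p_k$,
\[
|u-u'|\le L(1+|\zeta|)^L\,|s_k(u,\zeta)-s_k(u',\zeta)|.
\]
\end{enumerate}

\begin{remark}
Take $\zeta_k=z_k$. For a time-invariant model, the bounds in (A1) follow from its first sentence by compactness. Condition (A2) then holds for the Gaussian measurements of the model, conditionally on any true trajectory in $U^N$. It also allows bounded noise and misspecified models.

Condition (A3) is an observability condition on $s_k(u,z)=R_k^{-1}(u)(z-h_k(u))$. It places no restriction on $g_k$ or $Q_k$. It holds in each of the following cases.
\begin{enumerate}
\item[(a)] Some group of sensors, uncorrelated with the rest, has constant covariance and a measurement function with a Lipschitz inverse. This group may be very noisy, and the covariance of the other sensors may depend on the state in any way.
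\item[(b)] We have $h_k(u)=u$, and $R_k$ is diagonal with $i$th entry depending only on $u_1,\dots,u_{i-1}$. An instance is a bearing whose variance depends on range. Here (A3) follows by induction on $i$.
\item[(c)] The noise is bounded, $h_k$ has a Lipschitz inverse, and $R_k$ varies slowly enough.
\end{enumerate}
\end{remark}

\section{Global Formulation and Algorithm}
\label{sec:alg}

We first recall the GGN step of~\cite{AB}. Let $F=(F_1,F_2)$, where $F_1$ lists the weighted residuals in~\eqref{K} and $F_2$ lists the diagonal entries of the factors. Then $K=\rho\circ F$ for the convex function $\rho(u,v)=\frac12|u|^2-\sum_i\log v_i$. Given $\omega>0$, put
\[
\Delta(x;d)=\rho(F(x)+F'(x)d)-K(x),\qquad
\bDel(x)=\min_d\big\{\Delta(x;d)+\tfrac\omega2|d|^2\big\},
\]
and let $d(x)$ be the minimizer. Given $\beta,\gamma\in(0,1)$, let $t$ be the largest of $1,\gamma,\gamma^2,\dots$ for which
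\[
K(x+td(x))\le K(x)+\beta t\bDel(x).
\]
Set $\mathcal G(x)=x+td(x)$. At a stationary point, $\mathcal G(x)=x$.

The new step searches a penalized objective on $U^N$:
\begin{equation}\label{Phi}
\Phi(x)=K(x)+\sum_{k=1}^N\Pi(x_k),\qquad
\Pi(u)=\sum_{i=1}^n\pi(u_i),\qquad
\pi(t)=\frac{(|t|-\frac12)_+^3}{1-|t|}.
\end{equation}
Thus $\Phi\ge K$, with equality on $X$. The penalty is $\mathcal C^2$ and keeps minimizers away from the boundary of $U^N$.

\begin{algor}\label{alg:search}
{\it Pruned Grid Search.}

The inputs are an integer $\nu\ge1$ and a budget exponent $q>1$. Set $\delta_j=\nu^{-2}2^{-j}$ and $S_k^0=U\cap\delta_0\mB{Z}^n$. For $j=0,\dots,\nu$, perform the following steps.
\begin{enumerate}
\item (Budget) Stop if $\sum_{i\le j}\sum_k(\#S_k^i)^2>4^nN\nu^{4n+1+q}$.
\item (Dynamic Programming) Find a minimizer $y^j$ of $\Phi$ on $S^j=S_1^j\times\dots\times S_N^j$, and stop if $\Phi(y^j)=\infty$. For all $k$ and all $u\in S_k^j$, compute
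\[
M_k^j(u)=\min\{\Phi(y):y\in S^j,\ y_k=u\}.
\]
\item (Prune) Set $T_k^j=\{u\in S_k^j:M_k^j(u)\le\Phi(y^j)+4^{-j}\}$.
\item (Refine) Set $S_k^{j+1}=U\cap\big(T_k^j+\delta_{j+1}\{-1,0,1\}^n\big)$.
\end{enumerate}
The output is the last path $y^j$ that was computed.
\end{algor}

Level $j=0$ always fits within the budget. Since $y^j\in S^{j+1}$, the values $\Phi(y^j)$ do not increase.

\begin{algor}\label{alg:main}
{\it Global Gauss-Newton Algorithm.}

The inputs are $x^0\in\mathrm{dom}(K)$ and the parameters $\omega,\beta,\gamma,q$. For $\nu=1,2,\dots$, perform the following steps.
\begin{enumerate}
\item (Gauss-Newton Step) Compute $\mathcal G(x^{\nu-1})$.
\item (Search) Run Algorithm~\ref{alg:search} with inputs $\nu$ and $q$.
\item (Iterate) Let $x^\nu$ be whichever of the two results has the smaller value of $K$.
\end{enumerate}
\end{algor}

Neither algorithm needs to know $L$, $\varpi$ or the noise distribution.

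\begin{theorem}[Global Convergence]\label{thm:main}
Let $\{x^\nu\}$ be generated by Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(i)] For arbitrary data, $\lim_\nu K(x^\nu)\le K_X$. Every cluster point $\hx$ is a stationary point of $K$ and satisfies $K(\hx)\le K_X$.
\item[(ii)] Assume (A1)--(A3). There are constants $C,c>0$, depending only on $n,m,L,\varpi$, such that for all $N,\nu\ge1$,
\begin{equation}\label{rate}
\Pr\big[K(x^\nu)>K_X+N4^{-\nu}\big]\le C\big(Ne^{-c\nu}+\nu^{-q}\big).
\end{equation}
\item[(iii)] Assume (A1)--(A3). Then the following holds almost surely. We have $K(x^\nu)\le K_X+N4^{-\nu}$ for all large $\nu$. If also $K_X<\inf_{x\notin X}K(x)$, then the MAP trajectory $x^*$ is unique and $|x^\nu-x^*|=O(2^{-\nu})$.
\end{enumerate}
\end{theorem}

We prove the theorem in the appendix. Part (i) is a simple combination of descent and grid approximation, and it contains the conclusion of~\cite{AB}. The main result is part (ii). Its proof uses only the search step, so it remains valid when the GGN subproblems are solved inexactly.

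\section{Solving the Search Subproblem}
\label{sec:dp}

Step 2 of Algorithm~\ref{alg:search} takes one forward and one backward Viterbi pass. Write $\psi_k=\ell_k+\Pi$. Start from $M_1^-(u)=f_1(x_0,u)+\psi_1(u)$ and $M_N^+=0$, and compute
\[
\begin{aligned}
M_k^-(u)&=\psi_k(u)+\min_{u'\in S_{k-1}^j}\big[M_{k-1}^-(u')+f_k(u',u)\big],\\
M_k^+(u)&=\min_{u'\in S_{k+1}^j}\big[f_{k+1}(u,u')+\psi_{k+1}(u')+M_{k+1}^+(u')\big].
\end{aligned}
\]
Then $M_k^j=M_k^-+M_k^+$, and backtracking gives $y^j$. We count arithmetic operations and evaluations of $f_k$ and $\psi_k$ at unit cost. Level $j$, including refinement, costs $O(\sum_k(\#S_k^j)^2)$. Hence search number $\nu$ costs $O(N\nu^{4n+1+q})$ for all data, with a constant depending only on $n$. Summing over iterations and applying~\eqref{rate} gives the following bound.

\begin{corollary}\label{cor}
Assume (A1)--(A3) and let $0<\varepsilon\le\frac12$. After $O(\log(N/\varepsilon))$ iterations, Algorithm~\ref{alg:main} satisfies $K(x^\nu)\le K_X+\varepsilon$ with probability $1-O(\log^{-q}(N/\varepsilon))$. The total cost of the searches is
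\[
O\big(N\log^{4n+2+q}(N/\varepsilon)\big).
\]
The implied constants depend only on $n,m,L,\varpi,q$.
\end{corollary}

\section{Structure of the Randomized Smoothing Objective}
\label{sec:structure}

Rounding a whole trajectory to mesh $\delta$ can change $\Phi$ by an amount of order $N\delta^2$. The pruning threshold $4^{-j}=\nu^4\delta_j^2$ is far smaller than this when $\nu$ is of order $\log N$. We must therefore show that only the rounding errors near time $k$ affect the decision at time $k$. We must also show that few points survive.

Assume (A1)--(A3). From now on, $C$ and $c$ denote positive constants that depend only on $n,m,L,\varpi$ and may change from line to line. Further dependence is shown by subscripts. We write $\jb\zeta=1+|\zeta|$.

\subsection{Exchanging pieces of paths}

We call the indices $1,\dots,N$ {\it sites}, and we write $[i,i')=\{i,\dots,i'-1\}$. {\it Link} $k$ joins sites $k-1$ and $k$. It lies in an interval if both of these sites do. For $x,y\in U^N$ and an interval $I$, let $x[y]_I$ be the path equal to $y$ on $I$ and to $x$ elsewhere. Define
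\[
D_I(x,y)=\Phi(x[y]_I)-\Phi(x),\qquad
b_k=b_k(x,y)=|x_{k-1}-y_{k-1}|^2+|x_k-y_k|^2 ,
\]
with $b_1=b_{N+1}=0$. The mixed difference
\[
\chi_k=f_k(y_{k-1},y_k)+f_k(x_{k-1},x_k)-f_k(x_{k-1},y_k)-f_k(y_{k-1},x_k)
\]
satisfies $|\chi_k|\le Lb_k/2$. Put $\chi_1=\chi_{N+1}=0$. Comparing terms gives
\begin{align}
D_{[i,i')}(x,y)&=D_{[i,k)}(x,y)+D_{[k,i')}(x,y)+\chi_k\qquad(i<k<i'),\label{split}\\
D_{[i,i')}(x,y)+D_{[i,i')}(y,x)&=-\chi_i-\chi_{i'}.\label{swap}
\end{align}

We call $x$ {\it optimal on} an interval $B$ if $D_B(x,y)\ge0$ for all $y\in U^N$. Because $\Pi$ tends to infinity at $\partial U$, such a path exists for any prescribed states outside $B$. For such $x$, equation~\eqref{split} yields
\begin{equation}\label{restrict}
D_{[i,i')}(x,y)\le D_B(x,y)+L(b_i+b_{i'})\qquad\text{for }[i,i')\subset B.
\end{equation}
Also $\nabla_{x_k}\Phi(x)=0$ for $k\in B$, so $|\nabla\Pi(x_k)|\le C\jb{\zeta_k}^2$. Since $|\pi'(t)|\ge(1-|t|)^{-2}/64$ for $|t|\ge\frac34$, we obtain the first of the following bounds. The second is immediate from~\eqref{Phi}.
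\begin{equation}\label{margin}
\mathrm{dist}(x_k,\partial U)\ge c/\jb{\zeta_k}\quad(k\in B),\qquad\quad
\|\nabla^2\Pi(u)\|\le C\,\mathrm{dist}(u,\partial U)^{-3}.
\end{equation}

\subsection{The effect of one measurement}

\begin{lemma}\label{lem:one}
Let $W:U\to\mB{R}$ be continuous and nonrandom, and let it tend to infinity at $\partial U$. Let $\bar u$ minimize $W+\ell_k(\cdot,\zeta_k)$, and set
\[
\mathrm{gap}(u)=W(u)+\ell_k(u,\zeta_k)-W(\bar u)-\ell_k(\bar u,\zeta_k),\qquad
\mu=\inf_{u\ne\bar u}\frac{\mathrm{gap}(u)}{|u-\bar u|^2}.
\]
\begin{enumerate}
\item[(a)] For $t>0$ we have $\Pr[\mu<t]\le Ct$.
\item[(b)] For $0<\delta\le\sqrt\eta\le2$, the number $\mathcal N$ of points $u\in U\cap\delta\mB{Z}^n$ with $\mathrm{gap}(u)\le\eta$ satisfies $\mB{E}\,\mathcal N^2\le C(\eta/\delta^2)^n$.
\end{enumerate}
\end{lemma}

The constants do not depend on $W$. We apply the lemma conditionally on all data except $\zeta_k$, taking for $W$ the minimum of $\Phi-\ell_k$ over the other free states. In particular, part (a) shows that $\Phi$ almost surely has a unique minimizer, which we denote by $x^*$. Part (b) bounds the second moment because the cost of dynamic programming is quadratic in the number of points.

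\subsection{Attracting intervals}

Let $x$ be optimal on $B$. We call $y\in U^N$ an {\it $\eta$-competitor on $B$} if
\begin{equation}\label{competitor}
D_{[i,i')}(x,y)\le L(b_i+b_{i'})+\eta\qquad\text{for all }[i,i')\subset B.
\end{equation}
We call $x$ {\it $(\eta_0,\nu)$-attracting on $B$} if, for every $\eta\in[0,\eta_0]$ and every $\eta$-competitor $y$ on $B$, some link $k$ in $B$ satisfies
\[
b_k(x,y)\le\eta+16^{-\nu}.
\]
These notions involve only the data in $B$ and the states in $B$ and at its two neighboring sites.

\begin{lemma}\label{lem:local}
For every $\theta>0$ there are $\eta_0>0$ and an integer $\Lambda$, depending only on $\theta,n,m,L,\varpi$, with the following property. Let $\nu\ge1$, let $B\subset[2,N)$ be an interval of $\Lambda\nu$ sites, and fix states in $U$ at its two neighbors. With probability at least $1-\theta$, every path that has these neighboring states and is optimal on $B$ is $(\eta_0,\nu)$-attracting on $B$.
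\end{lemma}

The states of $x^*$ at the neighbors of $B$ depend on all of the data, so Lemma~\ref{lem:local} does not apply to $x^*$ directly. The next lemma shows that this dependence costs only a constant factor per site.

\begin{lemma}\label{lem:density}
Let $\mathcal K$ be a set of $p$ sites, let $\varrho>0$, and fix $\zeta_k$ for $k\notin\mathcal K$. For every Borel set $A\subset U^p$,
\[
\Pr\big[\,|\zeta_k|\le\varrho\text{ for all }k\in\mathcal K,\text{ and }\Phi\text{ has a minimizer }x\text{ with }x_{\mathcal K}\in A\,\big]\le C_\varrho^{\,p}\,\vol(A).
\]
\end{lemma}

Together the two lemmas give an exponential tail bound.

\begin{lemma}\label{lem:forget}
There are $\eta_0>0$ and an integer $\Lambda$, depending only on $n,m,L,\varpi$, such that the following holds for each $\nu\ge1$ with probability at least $1-N2^{-\nu}$. Every interval of $\nu(\Lambda\nu+2)$ sites contains an interval of $\Lambda\nu$ sites on which $x^*$ is $(\eta_0,\nu)$-attracting.
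\end{lemma}

\section{An Example}
\label{sec:example}

Take $n=m=1$, $g_k=0$, $h_k(u)=u$, $R_k=1$ and $Q_k^{-1/2}(u)=1+8u^2$. Then
\[
K(x)=\sum_k\big[\kappa(x_k)-z_kx_k+\tfrac12z_k^2\big],\qquad
\kappa(u)=\tfrac12u^2(1+8u^2)^2-\log(1+8u^2)+\tfrac12u^2 .
\]
As a function of $u^2$, the ratio $\kappa'(u)/u$ has a positive derivative. It equals $-14$ at $u=0$ and is positive at $u=\frac12$. Hence $\kappa$ has two nondegenerate wells $\pm u_0$, with $0<u_0<\frac12$.

Let the $z_k$ be independent and uniform on $[-\tau,\tau]$, for a small fixed $\tau$. Conditions (A1)--(A3) hold uniformly in $N$, and $K_X<\inf_{x\notin X}K(x)$. Each term of $K$ has two local minimizers, at a distance between $u_0$ and $1$ from each other. Their values therefore differ by an amount between $u_0|z_k|$ and $|z_k|$.

It follows that $K$ has $2^N$ strict local minimizers, and the method of~\cite{AB} stops if it is started at any of them. The worst one exceeds $\min K$ by at least $u_0\sum_k|z_k|$, which is of order $N$. Thus Theorem~\ref{thm:main} is false for the unmodified method.

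The second best minimizer exceeds $\min K$ by at most $\min_k|z_k|$, which has mean $\tau/(N+1)$. So the best constant in an inequality $K(x)-\min K\ge\mu|x-x^*|^2$ has mean $O(1/N)$. Nevertheless, Corollary~\ref{cor} applies with constants independent of $N$.

\section{Conclusions}

Adding a pruned grid search to the GGN smoother preserves its stationarity guarantee and makes it globally optimal over a prescribed box. For noisy measurements that satisfy (A3), the convergence is linear, and the cost of the search is within logarithmic factors of the order $N$ of the classic smoother.

The result has three limitations. First, (A3) requires $m\ge n$. For models with fewer measurements than states, including the numerical example of~\cite{AB}, only part (i) of Theorem~\ref{thm:main} applies. Second, the guarantee is relative to $X$, and with unbounded noise the unconstrained MAP trajectory may leave a fixed box. Third, the constants can be very large and the power of the logarithm grows with $n$, so we make no claim about practical speed.

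\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:one}}

Choose $\lambda_0\le C$ with $\|\nabla_\zeta^2\ell_k\|\le\lambda_0-1$, and set
\[
\varphi(\zeta)=\max_{u\in U}\big[\tfrac{\lambda_0}2|\zeta|^2-W(u)-\ell_k(u,\zeta)\big],\qquad
\xi(u)=\lambda_0\zeta-s_k(u,\zeta).
\]
Each function under the maximum is $1$-strongly convex in $\zeta$, and its gradient $\xi(u)$ has norm at most $C\jb\zeta$. Hence $\varphi$ is convex, with slopes obeying the same bound, and
\begin{equation}\label{subgrad}
\varphi(\zeta+v)\ge\varphi(\zeta)-\mathrm{gap}(u)+\xi(u)^Tv+\tfrac12|v|^2
\qquad(u\in U,\ v\in\mB{R}^m).
\end{equation}
Here $\mathrm{gap}(u)$ and $\xi(u)$ are evaluated at $\zeta$.

Fix a unit lattice cube $\mathcal Q\subset\mB{R}^m$. Below, $\Gamma,\Gamma_0,\Gamma_1\ge1$ denote numbers bounded by $C(1+\mathrm{dist}(0,\mathcal Q))^C$, and $\Gamma$ may change from line to line. It suffices to prove both bounds for Lebesgue measure on $\mathcal Q\cap\mathrm{supp}\,p_k$, with $\Gamma$ in place of $C$. The Gaussian bound in (A2) then lets us sum over the cubes.

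{\it Part (a).} Suppose $\mu<t$, and choose $u\ne\bar u$ with $\mathrm{gap}(u)<t|u-\bar u|^2$. Let $d_i$ be a coordinate of $\xi(u)-\xi(\bar u)$ of largest modulus. By (A3),
\[
0<|d_i|\le\Gamma_0,\qquad \mathrm{gap}(u)\le t\Gamma_0d_i^2.
\]
Put $\tau=2t\Gamma_0d_i$. If $2t\Gamma_0^2>1$ the desired bound is trivial, so we may assume $|\tau|\le1$. Let $\mathbf e_i$ be the $i$th unit vector. Adding~\eqref{subgrad} for $(u,\tau\mathbf e_i)$ and for $(\bar u,-\tau\mathbf e_i)$ gives
\[
\varphi(\zeta+\tau\mathbf e_i)+\varphi(\zeta-\tau\mathbf e_i)-2\varphi(\zeta)\ge\tau d_i-t\Gamma_0d_i^2=\frac{\tau^2}{4t\Gamma_0}.
\]

On a line parallel to $\mathbf e_i$, the second derivative of $\varphi$ is a positive measure. Restrict it to the points within distance $1$ of $\mathcal Q$, where its mass is at most $\Gamma$. The left side above is at most $|\tau|$ times the mass of $[\zeta_i-|\tau|,\zeta_i+|\tau|]$. So the Hardy-Littlewood maximal function of this measure is at least $1/(8t\Gamma_0)$ at $\zeta_i$. By the weak $(1,1)$ inequality, such points have total length at most $\Gamma t$. Integrating over the lines and summing over $i$ proves (a).

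{\it Part (b).} We use double counting, in the spirit of economic cap coverings~\cite{BL}. For $\zeta\in\mathcal Q$, define the compact convex set
\[
P(\zeta)=\{\xi:|\xi|\le\Gamma_1,\ \ \varphi(\zeta+v)\ge\varphi(\zeta)+\xi^Tv-2\eta\ \text{ for all }v\}.
\]
For a suitable $\Gamma_1$, inequality~\eqref{subgrad} shows that $P(\zeta)$ contains the ball of radius $\sqrt\eta$ about $\xi(u)$ whenever $\mathrm{gap}(u)\le\eta$.

Take a maximal $\sqrt\eta$-separated set of such points $u$. By (A3), their images $\xi(u)$ are $\sqrt\eta/\Gamma$-separated. So there are at most $\Gamma\eta^{-m/2}\vol P(\zeta)$ of them. A ball of radius $\sqrt\eta$ in $\mB{R}^n$ contains at most $C(\eta/\delta^2)^{n/2}$ grid points. Therefore
\[
\mathcal N\le\Gamma(\eta/\delta^2)^{n/2}\eta^{-m/2}\,\vol P(\zeta),
\]
and it remains to prove
\begin{equation}\label{square}
\int_{\mathcal Q}(\vol P(\zeta))^2\,d\zeta\le\Gamma\eta^m .
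\end{equation}

Let $Z(\xi)=\{\zeta\in\mathcal Q:\xi\in P(\zeta)\}$, and fix $\zeta\in\mathcal Q$. John's theorem gives a point $\xi_0$ and a centered ellipsoid $\mathcal E$ with $\xi_0+\mathcal E\subset P(\zeta)\subset\xi_0+m\mathcal E$. Let $\xi\in\xi_0+\frac12\mathcal E$, $\zeta'\in Z(\xi)$ and $e\in\mathcal E$. Then $\xi+e/2\in P(\zeta)$ and $\xi\in P(\zeta')$. Adding the two defining inequalities gives $e^T(\zeta'-\zeta)\le8\eta$. Thus $Z(\xi)-\zeta$ lies in $8\eta$ times the polar ellipsoid of $\mathcal E$, and
\[
\vol Z(\xi)\le\frac{C\eta^m}{\vol\,\mathcal E}\le\frac{C\eta^m}{\vol P(\zeta)}.
\]
These points $\xi$ fill at least a fraction $(2m)^{-m}$ of $P(\zeta)$. Hence
\[
(\vol P(\zeta))^2\le C\eta^m\int_{P(\zeta)}\frac{d\xi}{\vol Z(\xi)}.
\]
Integrate over $\zeta\in\mathcal Q$, and apply Tonelli's theorem on the compact set $\{(\zeta,\xi):\xi\in P(\zeta)\}$. For each $\xi$ the integral in $\zeta$ is at most $1$, and it vanishes when $|\xi|>\Gamma_1$. This proves~\eqref{square}. \hfill$\square$

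\subsection{Proof of Lemma~\ref{lem:local}}

Let $x$ be optimal on $B$ with the given neighboring states. By Lemma~\ref{lem:one}(a), it is almost surely unique on $B$. We first bring a competitor within a fixed distance of $x$, and then reduce this distance geometrically.

{\it Step 1: approach to a fixed distance.} We claim that for every $r>0$ there are an integer $l$ and a number $\alpha>0$ with the following property. For each interval $J\subset B$ of $l$ sites there is an event, depending only on the data in $J$ and having probability at least $\alpha$, on which every $1$-competitor has $b_k\le r$ at some link in $J$.

We use a sliding paraboloid, as in~\cite{Savin}. Let $\Phi_J(u,\zeta)$ be the sum of the terms $\psi_k$ over the sites of $J$ and of the terms $f_k$ over the links in $J$. The balls in (A2) lie in a bounded set, so $|s_k|\le C_0$ on them. Fix $\tau>0$, independent of $l$, with $3\tau C_0\le1/L$ and $\tau\|\nabla_\zeta^2\ell_k\|\le1$. Let $(\bar u,\bar\zeta)$ minimize
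\begin{equation}\label{slide}
\Phi_J(u,\zeta)+\frac1{2\tau}\sum_{k\in J}|\zeta_k-\hat\zeta_k|^2
\qquad\text{subject to }u\in U^J,\quad|\zeta_k-\hat\zeta_k|\le1/L .
\end{equation}
Differentiating in the direction $\hat\zeta_k-\bar\zeta_k$ gives $|\bar\zeta_k-\hat\zeta_k|\le\tau C_0$. So the ball constraints are inactive, and $\bar\zeta_k-\hat\zeta_k=-\tau s_k(\bar u_k,\bar\zeta_k)$.

Fix $u\in U^J$ and put $\sigma_k=s_k(u_k,\bar\zeta_k)-s_k(\bar u_k,\bar\zeta_k)$. As a function of $\zeta$, the objective in~\eqref{slide} has gradient $\sigma$ at $\bar\zeta$ and Hessian at most $2/\tau$. The point $\bar\zeta-\tau\sigma/2$ is feasible, and moving to it lowers the objective by at least $\tau|\sigma|^2/4$. Minimality of $(\bar u,\bar\zeta)$ and (A3) now give
\[
\Phi_J(u,\bar\zeta)-\Phi_J(\bar u,\bar\zeta)\ge\tfrac\tau4|\sigma|^2\ge c|u-\bar u|^2 .
\]

Consider the event that $|\zeta_k-\bar\zeta_k|\le1/(2Ll)$ for all $k\in J$. By (A2), it has probability at least $\alpha=(cl^{-m})^l$. On this event,
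\[
\Phi_J(u,\zeta)-\Phi_J(\bar u,\zeta)\ge c|u-\bar u|^2-C\qquad(u\in U^J),
\]
with constants independent of $l$. The two terms $f_k$ that join $J$ to its complement are bounded. Hence optimality of $x$ gives $\Phi_J(x_J,\zeta)\le\Phi_J(\bar u,\zeta)+C$. For a $1$-competitor $y$, inequality~\eqref{competitor} and the bound $b_k\le8n$ give $\Phi_J(y_J,\zeta)\le\Phi_J(x_J,\zeta)+C$. So both $x_J$ and $y_J$ lie within distance $C$ of $\bar u$. Some link in $J$ therefore has $b_k\le C/(l-1)$, and the claim follows for large $l$.

{\it Step 2: contraction at small distances.} For $k\in B$, define
\[
\mu_k=\inf\{D_B(x,y)/|y_k-x_k|^2:\ y\in U^N,\ y_k\ne x_k\}.
\]
For $t\in(0,1)$, call site $k$ {\it $t$-regular} if $\mu_k\ge t$ and $|\zeta_k|\le1/t$. By Lemma~\ref{lem:one}(a) and (A2), this fails with probability at most $Ct$.

Call an interval $J\subset B$ of $l'$ sites {\it good} if at least three quarters of its sites are $t$-regular and all of them are $t'$-regular. By Markov's inequality and a union bound, $J$ fails to be good with probability at most $4Ct+Cl't'$. We choose $t$ first, with $4Ct\le\theta/8$. The length $l'$ is chosen below in terms of $t$. We then choose $t'$ with $Cl't'\le\theta/8$. Thus $J$ is good with probability at least $1-\theta/4$.

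We claim that, for suitable $l'$, there is $E_0\in(0,1]$ such that for every good $J$ and every $y\in U^N$,
\begin{equation}\label{contract}
E:=D_B(x,y)\le E_0\quad\Longrightarrow\quad b_k\le\frac E{8L}\ \text{ at some link in }J.
\end{equation}

Call a link regular if both of its sites are $t$-regular. There are at least $l'/2-1$ regular links in $J$. Let $i$ and $i'$ be the first and the last of them, and put $I=[i,i')$ and $e=(y-x)_I$. Since $b_i,b_{i'}\le2E/t$, inequality~\eqref{restrict} gives $D_I(x,y)\le(1+4L/t)E$. Since all sites of $J$ are $t'$-regular, $|e|^2\le l'E/t'$.

Let $H$ be the Hessian of $\Phi$ at $x$ with respect to the states in $I$. The corresponding gradient is zero. By (A1) and~\eqref{margin}, this Hessian is uniformly continuous on a neighborhood of $x_I$, with radius and modulus depending only on $t',l',n,m,L,\varpi$. So for small enough $E_0$, Taylor's theorem gives
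\begin{equation}\label{taylor}
e^THe\le2D_I(x,y)+E\le(3+8L/t)E.
\end{equation}

The definition of $\mu_k$ implies $v^THv\ge2\mu_k|v_k|^2$ for all $v$ and all $k\in I$. In particular, $H$ is positive definite. Let $\Sigma$ be its Schur complement onto the $t$-regular sites of $I$, which we number consecutively. Thus $v^T\Sigma v$ is the minimum of the quadratic form of $H$ over all extensions of $v$.

Each run of eliminated sites is coupled only to the $t$-regular sites next to it, so $\Sigma$ is block tridiagonal. It satisfies $v^T\Sigma v\ge2t|v_k|^2$ for every $k$. Its diagonal blocks are dominated by those of $H$, which have norm at most $C_t$ at $t$-regular sites by~\eqref{margin}. Since $\Sigma$ is positive definite, its other blocks also have norm at most $C_t$.

We bound the least eigenvalue $\lambda$ of $\Sigma$ by the IMS localization formula~\cite{CFKS}. Take an eigenvector $v$ with $\max_k|v_k|=|v_{k_0}|=1$. Let $a=\lceil2C_t/t\rceil$, $\tau_k=(1-|k-k_0|/a)_+$ and $\tilde v_k=\tau_kv_k$. Expanding and using $\Sigma v=\lambda v$, we find
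\[
2t\le\tilde v^T\Sigma\tilde v
=\lambda|\tilde v|^2-\sum_k(\tau_k-\tau_{k+1})^2\,v_k^T\Sigma_{k,k+1}v_{k+1}
\le2a\lambda+\frac{2C_t}a .
\]
Hence $\lambda\ge t/(2a)$. This bound depends on neither $l'$ nor $t'$.

By~\eqref{taylor}, the sum of $|e_k|^2$ over the $t$-regular sites of $I$ is therefore at most $C_t'E$. At least $l'/2-3$ regular links lie in $I$, and their values $b_k$ sum to at most $2C_t'E$. Choosing $l'$ with $l'/2-3\ge16LC_t'$ proves~\eqref{contract}.

{\it Step 3: iteration.} Put $\eta_0=E_0/2$, and apply Step 1 with $r=E_0/(4L)$. Choose an integer $n_1$ with $2(1-\alpha)^{n_1}\le\theta/2$, and set $\Lambda=8l'+2n_1l$. Divide $B$ into a middle part, made of $8\nu$ intervals of $l'$ sites, and two margins of at least $n_1l$ sites each.

By independence, with probability at least $1-\theta/2$ each margin contains an interval on which the event of Step 1 occurs. By Markov's inequality, with probability at least $1-\theta/2$ the middle part contains $4\nu$ good intervals $J_1<\dots<J_{4\nu}$. Suppose that both events occur, and let $y$ be an $\eta$-competitor with $\eta\le\eta_0$.

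Step 1 gives links $i_0$ and $i_0'$ in the two margins with $b_{i_0},b_{i_0'}\le r$. We construct nested intervals $I_s=[i_s,i_s')$ and write $E^{(s)}=D_{I_s}(x,y)$. By~\eqref{competitor}, $E^{(0)}\le2Lr+\eta\le E_0$.

For $s=1,\dots,2\nu$, apply~\eqref{contract} to the path $x[y]_{I_{s-1}}$, which agrees with $y$ on $J_s$ and on $J_{4\nu+1-s}$. This gives links $i_s$ and $i_s'$ in these two intervals with $b_{i_s},b_{i_s'}\le E^{(s-1)}/(8L)$. By~\eqref{competitor},
\[
E^{(s)}\le\tfrac14E^{(s-1)}+\eta\le E_0,
\]
so the construction continues, and $E^{(s)}\le4^{-s}+\frac43\eta$. Finally,
\[
b_{i_{2\nu}}\le\tfrac18E^{(2\nu-1)}\le16^{-\nu}+\eta,
\]
as required. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:density}}

We show that, on suitable slices, the data are a Lipschitz function of the optimal states.

Consider the set of pairs $(u,\zeta)$ with $u\in U$, $\zeta\in\mathrm{supp}\,p_k$ and $|\zeta|\le\varrho$. On this set, (A3) shows that the $m\times n$ matrix $\partial_us_k$ has least singular value at least $c_\varrho$. Its norm is at most $C_\varrho$. By the Cauchy-Binet formula, some $n$ of its rows form a matrix whose inverse has norm at most $C_\varrho$. Moreover, $\partial_us_k=(\partial_\zeta\nabla_u\psi_k)^T$ is Lipschitz on bounded sets by (A1).

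We can therefore cover the set by at most $C_\varrho$ cubes of side at most $1$, and select $n$ coordinates of $\zeta$ for each cube, so that
\begin{equation}\label{slice}
|\zeta-\zeta'|\le C_\varrho\,|\nabla_u\psi_k(u,\zeta)-\nabla_u\psi_k(u,\zeta')|
\end{equation}
whenever $u\in U$, both $(u,\zeta)$ and $(u,\zeta')$ lie in the cube, and $\zeta,\zeta'$ differ only in the selected coordinates.

Fix one cube for each $k\in\mathcal K$, and fix the unselected coordinates. From here on, $u$ and $\zeta$ collect the states and the data at all sites of $\mathcal K$. Put $\Psi(u,\zeta)=\sum_{k\in\mathcal K}\psi_k(u_k,\zeta_k)$, and let $W(u)$ be the minimum of $\Phi-\Psi$ over the other states. The function $W$ does not depend on $\zeta$. The Hessian of $\sum_kf_k$ has norm at most $2L$, so $W(u)-L|u|^2$ is concave.

Let $u$ minimize $W+\Psi(\cdot,\zeta)$ and let $u'$ minimize $W+\Psi(\cdot,\zeta')$. Assume that both pairs lie in the chosen cubes and slices, with $|\zeta_k|,|\zeta_k'|\le\varrho$. By~\eqref{margin}, if $|u-u'|\le c_\varrho$, then the ball of radius $2|u-u'|$ about $u$ lies in $U^p$. On this ball the Hessians of $\Psi(\cdot,\zeta)$ and $\Psi(\cdot,\zeta')$ have norm at most $C_\varrho$. They are block diagonal, so this bound is independent of $p$.

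Put $\xi=-\nabla_u\Psi(u,\zeta)$ and $\xi'=-\nabla_u\Psi(u',\zeta')$. A smooth function with gradient $\xi$ touches the semiconcave function $W$ from below at $u$. Hence $W$ is differentiable at $u$ with gradient $\xi$, and likewise at $u'$ with gradient $\xi'$. For any $e$ with $|e|=|u-u'|$, minimality of $u$ and semiconcavity give
\[
\begin{aligned}
W(u)+\xi^T(u'+e-u)-C_\varrho|e|^2&\le W(u'+e)\le W(u')+\xi'^Te+L|e|^2\\
&\le W(u)+\xi^T(u'-u)+\xi'^Te+2L|e|^2 .
\end{aligned}
\]
It follows that $|\xi-\xi'|\le C_\varrho|u-u'|$, and so
\[
|\nabla_u\Psi(u,\zeta)-\nabla_u\Psi(u,\zeta')|\le C_\varrho|u-u'|.
\]
Summing the squares of~\eqref{slice} over $\mathcal K$ gives $|\zeta-\zeta'|\le C_\varrho|u-u'|$.

Thus, on the set of minimizers that occur, the $np$ selected coordinates of $\zeta$ are a locally $C_\varrho$-Lipschitz function of $u\in\mB{R}^{np}$. Those that correspond to $u\in A$ fill a volume of at most $C_\varrho^{np}\vol(A)$. To finish, multiply by the density bound $L^p$, integrate over the unselected coordinates, and sum over the at most $C_\varrho^{\,p}$ choices of cubes. \hfill$\square$

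\subsection{Proof of Lemma~\ref{lem:forget}}

Choose $\varrho$ with $\Pr[|\zeta_k|>\varrho]\le\frac18$ for all $k$, and take $C_\varrho$ from Lemma~\ref{lem:density}. Apply Lemma~\ref{lem:local} with $\theta=4^{-n-1}C_\varrho^{-2}$ to obtain $\eta_0$ and $\Lambda$.

Split an interval of $\nu(\Lambda\nu+2)$ sites into $\nu$ disjoint cells. Cell $s$ consists of an interval $B_s$ of $\Lambda\nu$ sites and its two neighbors, which we call the ends of the cell. Let $A_s\subset U^2$ be the set of end states for which some path optimal on $B_s$ is not $(\eta_0,\nu)$-attracting there. This set depends only on the data in $B_s$. The defining condition is jointly Borel in the data and the end states, since it describes a projection of a $\sigma$-compact set. By Lemma~\ref{lem:local} and Fubini's theorem,
\[
C_\varrho^2\,\mB{E}\,\vol(A_s)\le C_\varrho^2\,4^n\theta=\tfrac14 .
\]

Suppose that $x^*$ is attracting on none of the $B_s$. Then its end states lie in $A_s$ for every $s$. Let $\sigma$ be the set of cells in which $|\zeta_k|\le\varrho$ at both ends. We bound the probability of this outcome for a given $\sigma$.

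Condition on all data except those at the ends of the cells in $\sigma$. By Lemma~\ref{lem:density}, the conditional probability is at most $\prod_{s\in\sigma}C_\varrho^2\vol(A_s)$. It is zero unless each of the other cells has an end with $|\zeta_k|>\varrho$. The data in different cells are independent, so taking expectations gives the bound $4^{-\#\sigma}4^{-(\nu-\#\sigma)}=4^{-\nu}$. There are $2^\nu$ sets $\sigma$ and at most $N$ intervals, and the lemma follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

{\it Part (i).} The values $K(x^\nu)$ do not increase. Let $x\in X\cap\mathrm{dom}(K)$, and round its coordinates toward zero to multiples of $\nu^{-2}$. The resulting path lies in $X\cap S^0$, where $\Phi=K$, so its value is at least $K(x^\nu)$. It tends to $x$ as $\nu\to\infty$. Hence $\lim K(x^\nu)\le K(x)$, and so $\lim K(x^\nu)\le K_X$.

Let $\hx$ be a cluster point. By lower semicontinuity $\hx\in\mathrm{dom}(K)$, and then $K(x^\nu)\downarrow K(\hx)$. Suppose that $\nabla K(\hx)\ne0$. A small negative multiple $\hat d$ of this gradient satisfies $\Delta(\hx;\hat d)+\frac\omega2|\hat d|^2<0$. By continuity, there is $a>0$ with $\bDel(x)\le-a$ for all $x$ near $\hx$. Convexity of $\Delta(x;\cdot)$ gives
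\[
\nabla K(x)^Td(x)+\tfrac\omega2|d(x)|^2\le\bDel(x)\le0,
\]
so $d(x)$ is bounded near $\hx$. Taylor's theorem now gives
\[
K(x+td(x))-K(x)\le t\bDel(x)+O(t^2)
\]
uniformly near $\hx$. So the accepted step sizes are bounded below there by some $t_0>0$. It follows that $K(x^{\nu+1})\le K(\mathcal G(x^\nu))\le K(x^\nu)-\beta t_0a$ for infinitely many $\nu$. This contradicts the convergence of $K(x^\nu)$.

{\it Part (ii).} By enlarging $C$ in~\eqref{rate}, we may assume that $\nu$ exceeds any given constant. Let $\mathcal A$ be the event that $x^*$ is unique, that $|\zeta_k|\le\sqrt\nu$ for all $k$, and that the conclusion of Lemma~\ref{lem:forget} holds. By (A2), $\Pr[\mathcal A]\ge1-CNe^{-c\nu}$. We work on $\mathcal A$, and we first analyze Algorithm~\ref{alg:search} without its budget test.

Let $r^j$ be obtained by rounding the coordinates of $x^*$ toward zero to multiples of $\delta_j$. This does not move any state closer to $\partial U$. So by (A1) and~\eqref{margin}, the Hessian of $\Phi$ has norm at most $C\nu^{3/2}$ on the segment from $x^*$ to $x^*[r^j]_I$. Since $\nabla\Phi(x^*)=0$,
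\begin{equation}\label{round}
0\le D_I(x^*,r^j)\le C\nu^{3/2}(\#I)\,\delta_j^2\qquad\text{for every interval }I.
\end{equation}

Let $y\in U^N$, $I=[i,i')$ and $y'=y[x^*]_I$, and write $b_k=b_k(x^*,y)$. We have $D_I(y,r^j)=D_I(y,x^*)+D_I(y',r^j)$. The quantity $D_I(y',r^j)$ differs from $D_I(x^*,r^j)$ only by mixed differences of $f_i$ and $f_{i'}$. Their total size is at most $\frac L2(b_i+b_{i'})+Ln\delta_j^2$. Combining this with~\eqref{swap} and~\eqref{round} gives
\begin{equation}\label{exchange}
\big|D_I(x^*,y)+D_I(y,r^j)\big|\le L(b_i+b_{i'})+C\nu^{3/2}(\#I)\,\delta_j^2 .
\end{equation}

Define $\mathrm{gap}_k(u)=\min\{\Phi(x):x\in U^N,\ x_k=u\}-\Phi(x^*)$. We prove by induction that, for $0\le j\le\nu$,
\begin{equation}\label{invariant}
r^j\in S^j,\qquad\text{and}\qquad\mathrm{gap}_k(u)\le2\cdot4^{-j}\quad\text{for all $k$ and all }u\in T_k^j .
\end{equation}
Clearly $r^0\in S^0$. Assume that $r^j\in S^j$. We deduce the second statement at level $j$ and the first at level $j+1$.

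Fix $k$ and $u\in S_k^j$, and let $y\in S^j$ attain $M_k^j(u)$. If an interval $I$ does not contain $k$, then $y[r^j]_I$ lies in $S^j$ and passes through $u$ at time $k$. Hence $D_I(y,r^j)\ge0$. By~\eqref{exchange}, $y$ is an $\eta$-competitor of $x^*$ on every interval of $\Lambda\nu$ sites that avoids $k$, with $\eta=C\nu^{5/2}\delta_j^2$. For large $\nu$ we have $\eta\le\eta_0$ and $16^{-\nu}\le\delta_j^2$.

Put $w=\nu(\Lambda\nu+2)$. If there are $w$ sites to the left of $k$, then Lemma~\ref{lem:forget} gives a link $i$ in $[k-w,k)$ with $b_i\le C\nu^{5/2}\delta_j^2$. Otherwise take $i=1$, for which $b_i=0$. Choose $i'$ to the right of $k$ in the same way, taking $i'=N+1$ if necessary. The interval $I=[i,i')$ contains $k$ and has at most $2w+1$ sites. For large $\nu$, inequality~\eqref{exchange} gives
\begin{equation}\label{localerror}
\big|D_I(x^*,y)+D_I(y,r^j)\big|\le C\nu^{7/2}\delta_j^2\le\nu^4\delta_j^2=4^{-j}.
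\end{equation}

If $u\in T_k^j$, then $D_I(y,r^j)\ge\Phi(y^j)-\Phi(y)\ge-4^{-j}$. By~\eqref{localerror}, $\mathrm{gap}_k(u)\le D_I(x^*,y)\le2\cdot4^{-j}$.

Now take $u=y_k^j$ and $y=y^j$. Since $D_I(x^*,y)\ge0$, inequality~\eqref{localerror} gives $\Phi(y^j[r^j]_I)\le\Phi(y^j)+4^{-j}$. Hence $r_k^j\in T_k^j$. Because $r_k^{j+1}-r_k^j\in\delta_{j+1}\{-1,0,1\}^n$, we get $r^{j+1}\in S^{j+1}$. This proves~\eqref{invariant}.

It remains to check the budget. Let $\mathcal N_{k,j}$ be the number of points $u\in U\cap\delta_j\mB{Z}^n$ with $\mathrm{gap}_k(u)\le2\cdot4^{-j}$. This number is defined whether or not $\mathcal A$ occurs. Lemma~\ref{lem:one}(b), applied conditionally on the other data, gives $\mB{E}\,\mathcal N_{k,j}^2\le C\nu^{4n}$. On $\mathcal A$, statement~\eqref{invariant} yields
\[
\sum_{j=0}^\nu\sum_k(\#S_k^j)^2\le4^nN\nu^{4n}+9^n\sum_{j=0}^{\nu-1}\sum_k\mathcal N_{k,j}^2 .
\]
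The right side has mean at most $CN\nu^{4n+1}$. By Markov's inequality, it exceeds the budget with probability at most $C\nu^{-q}$.

If $\mathcal A$ occurs and the budget is not exceeded, then the search reaches level $\nu$. By~\eqref{round} and~\eqref{invariant}, for large $\nu$,
\[
K(x^\nu)\le\Phi(y^\nu)\le\Phi(r^\nu)\le\Phi(x^*)+CN\nu^{-5/2}4^{-\nu}\le K_X+N4^{-\nu}.
\]
This proves~\eqref{rate}.

{\it Part (iii).} Since $q>1$, the right side of~\eqref{rate} is summable in $\nu$. The first assertion follows from the Borel-Cantelli lemma.

By Lemma~\ref{lem:one}(a), almost surely there is $\mu>0$ with $\Phi(x)-\Phi(x^*)\ge\mu\max_k|x_k-x_k^*|^2$ on $U^N$. Suppose that $K_X<\inf_{x\notin X}K(x)$. Then $K$ and $\Phi$ have the same minimizers, so $x^*$ is the unique MAP trajectory. Moreover, $x^\nu\in X$ for all large $\nu$. For these $\nu$,
\[
\mu\max_k|x_k^\nu-x_k^*|^2\le K(x^\nu)-K_X\le N4^{-\nu},
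\]
which completes the proof. \hfill$\square$

\end{document}
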